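# Learning Pay Strategies with Order-Optimal Regret in Gig Economy Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gig economy platform must often set pay without knowing how market conditions have shifted its workers' reservation wages. We study this problem in the model of Delarue, Lian, and Qin. The platform serves $m$ cancellable requests through take-it-or-leave-it offers to $n$ workers. Each reservation wage is the sum of a fixed, unknown global factor and an independent draw from a known, finitely supported distribution. The existing general regret bounds concern a two-point global factor and grow linearly in $N=\min\{m,n\}$. For that setting, we give a policy that switches pay tables at most once and has regret $O(\log N)$, uniformly over wage distributions. We also determine the optimal regret under the worst wage distribution, up to absolute constants, for every $m$, $n$, cancellation probability, prior, and factor size. When the factor can take any value between zero and the largest profit margin $\bar v$, a second policy has regret $O(\bar v\sqrt N)$ without using a prior. This order is also optimal in the worst case.

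*Key words:* Gig economy, dynamic pricing, sequential testing, minimax regret, dynamic programming

## 1 Introduction

When a competitor launches a bonus, every driver in an area becomes more expensive at once. A platform that cannot see the bonus has to infer it from rejected offers. This is difficult because drivers also reject offers for personal reasons, and because each rejection uses up a worker and may lose a customer.

Delarue, Lian, and Qin (henceforth DLQ) model this problem with a global factor $C\in\{0,c\}$ that is added to all reservation wages. They solve the full-information problem and propose two heuristics, Direct-Commit and Probe-and-Commit. Their main guarantees, Theorems 3 and 4, bound the regret of these heuristics against a clairvoyant platform. Except in special cases, such as when one offer reveals $C$, the bounds are linear in $N=\min\{m,n\}$.

In this paper, we determine how much regret is unavoidable in the worst case over wage distributions. We first introduce *Monitor-and-Commit*. The platform pays as if $C=0$ and records what this choice would have cost it if $C=c$. It switches to the pay table for $C=c$ once the recorded amount reaches a budget. If $\mu$ is the prior probability that $C=c$ and $\bar v>c$ is the largest profit margin, a suitable budget gives regret at most
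$$\mu\,\frac{\bar v^2}{2c}\log N+\bar v .$$
This holds for every wage distribution and cancellation probability, and however many workers there are per request.

We then show that no policy has a better worst-case order. Theorem 2 gives matching upper and lower bounds in all the parameters at once. When $m\ge n$, the coefficient of $\log N$ above is also asymptotically exact as $c/\bar v\to0$.

Finally, we remove the two-point assumption. A policy we call *Raise-and-Refine* has regret at most $300\,\bar v\sqrt N$ for every $C\in[0,\bar v]$, and the order $\bar v\sqrt N$ cannot be improved.

Both policies rest on one observation: a pay level that is optimal for one value of the factor must be accepted noticeably less often when the factor is higher. Otherwise the platform could have paid less. Thus optimality supplies the statistical separation that the pricing literature usually assumes.

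Section 2 reviews the literature, and Section 3 presents the model. Section 4 develops the properties of the full-information problem that we need. Section 5 contains the main results. Section 6 compares them with DLQ's bounds, which require a correction. All proofs are in the appendices.

## 2 Related literature

**Sequential offers to workers.** We use DLQ's model, benchmark, and full-information policies. Ma et al. (2026) optimize the order and pay of sequential offers when distributions are known. Correa et al. (2026) study prophet inequalities with a common additive component, where values are observed directly.

**Pricing with finitely many hypotheses.** Harrison et al. (2012) and Tehrani et al. (2012) obtain bounded regret when the prices used discriminate between the candidate demand curves. Cheung et al. (2017) obtain logarithmic regret with one price change, and their policy is the closest precedent for our single switch. These papers assume unlimited inventory, and their constants depend on how well the curves are separated. In our model the optimal pay for $C=c$ may reveal nothing, and our constants do not depend on the wage distribution.

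**Parametric pricing and limited supply.** Javanmard and Nazerzadeh (2019) and Xu and Wang (2021) obtain logarithmic regret for a shifted, known noise distribution. They allow features, but require smooth log-concave noise and have no inventory. Besbes and Zeevi (2009) and den Boer and Zwart (2015) include inventory under regularity assumptions. For a completely unknown distribution and $k$ items, Babaioff et al. (2015) obtain the rate $k^{2/3}$, up to logarithms, against the best fixed price. We assume a known distribution of arbitrary discrete shape and compete with the optimal dynamic policy.

**Sequential testing and search.** Our stopping rule is a one-sided test in the spirit of Robbins (1970). Its analysis follows Lundberg's ruin inequality (Asmussen and Albrecher 2010). Writing regret as a sum of Bellman residuals is standard; see, for example, Vera et al. (2021). Raise-and-Refine adapts the cautious search of Kleinberg and Leighton (2003) to noisy responses, as in noisy binary search (Karp and Kleinberg 2007). Our lower bounds use the change of measure of Lai and Robbins (1985) and uninformative prices, as in Broder and Rusmevichientong (2012).

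## 3 Model Description

### 3.1 Basic Assumptions

There are $m\ge1$ requests, each worth $v$, and $n\ge 1$ workers. Worker $t$ has reservation wage $W_t+C$. The $W_t$ are i.i.d. with a known distribution function $F$ supported on $w_1<\dots<w_K$. The factor $C$ is fixed and unobserved.

In period $t$, the platform offers pay $p_t$ to worker $t$ and observes $Y_t=\mathbf 1\{p_t\ge W_t+C\}$. An acceptance earns $v-p_t$ and removes one request. After a rejection, one request is cancelled with probability $q\in[0,1]$, independently of everything else. The worker leaves in either case. The process ends when requests or workers run out, so at most $N=\min\{m,n\}$ offers are accepted.

Let $\bar v=v-w_1>0$. We shift and rescale money so that
$$w_1=0,\qquad v=\bar v=1 .$$
To recover the original units, replace $c$ by $c/\bar v$ and multiply regret by $\bar v$.

### 3.2 The Platform's Problem

Policies may be randomized and history-dependent. We write $s_t$ for the numbers of requests and workers remaining in period $t$, and $H_t$ for the history up to and including the offer $p_t$. For $x\in[0,1]$, let $V^x(m,n)$ be the optimal expected profit when $C=x$ is known, and define
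$$\operatorname{Reg}_x(\pi)=V^x(m,n)-\mathbb E_x[\text{profit of }\pi].$$

In the *two-point model*, $C=c\in(0,1)$ with probability $\mu\in(0,1)$, and $C=0$ otherwise. We write $h=1-c$ for the largest margin under $C=c$. DLQ's expected regret is
$$\operatorname{Regret}(\pi)=(1-\mu)\operatorname{Reg}_0(\pi)+\mu\operatorname{Reg}_c(\pi).$$
We seek its optimal value under the worst wage distribution,
$$\mathcal R^*(m,n,q,\mu,c)=\sup_F\,\inf_\pi\ \operatorname{Regret}(\pi).$$
The supremum is over finitely supported $F$ with $w_1=0$, and the policy may depend on $F$.

## 4 Optimal Pay with Known Global Factor

Define $\varphi(u)=\sup_{w\in\mathbb R}F(w)(u-w)$. This function is convex, nondecreasing, and 1-Lipschitz, with $\varphi(0)=0$. For a state $s=(m,n)$ with $m,n\ge1$, let
$$\lambda^x(s)=(1-q)\big[V^x(m,n-1)-V^x(m-1,n-1)\big],$$
$$u^x(s)=1-x-\lambda^x(s),\qquad r^x(s)=\varphi(u^x(s)).$$
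Here $\lambda^x$ is the opportunity cost of serving a request now, and $r^x$ is the value of the current offer. Writing the offer as $x+w$, DLQ's Bellman equation becomes
$$V^x(m,n)=(1-q)V^x(m,n-1)+qV^x(m-1,n-1)+r^x(m,n),\tag{1}$$
with $V^x(0,\cdot)=V^x(\cdot,0)=0$.

**Lemma 1 (Sensitivity).** *For $0\le x\le y\le1$ and every state $s=(m,n)$ with $m,n\ge1$:*

*(a) $0\le u^x(m,n)\le u^x(m+1,n)\le1-x$;*

*(b) $0\le u^x(s)-u^y(s)\le y-x$;*

*(c) $0\le V^x(s)-V^y(s)\le(y-x)\min\{m,n\}$.*

The monotonicity in (a) and part (c) appear in DLQ's Lemmas 2 and 3. Part (b) is the additional property that lets us compare pay tables state by state.

By (a), the supremum defining $r^x(s)$ is attained at a support point $w^x(s)\in[0,u^x(s)]$. The optimal policy $\pi^x$ offers $x+w^x(s)$.

For any policy, define the *shortfall* in period $t$ relative to $x$ by
$$X_t(x)=r^x(s_t)-Y_t\big(1-\lambda^x(s_t)-p_t\big).$$
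The platform can compute this quantity for any $x$ without knowing $C$.

**Lemma 2 (Regret as shortfall).** *For every policy, every true factor $C$, and every $x\in[0,1]$,*
$$\mathbb E_C\big[V^x(s_t)-Y_t(1-p_t)-V^x(s_{t+1})\,\big|\,H_t,Y_t\big]=X_t(x),\tag{2}$$
$$V^x(s_1)-\mathbb E_C[\text{profit}]=\mathbb E_C\sum_tX_t(x).\tag{3}$$
*On every sample path, $X_t(x)$ is nonincreasing in $x$.*

The next result shows that $\pi^0$ separates the two regimes, whatever the wage distribution.

**Lemma 3 (Optimal pay is informative).** *At any state $s$, let $M=1-\lambda^c(s)-w^0(s)$. Then $0\le M\le1$ and*
$$r^c(s)\le h\,F(w^0(s))\,M .$$

When $C=0$, the policy $\pi^0$ therefore exceeds the benchmark $r^c$ by a factor of at least $1/h$ on average. The shortfall relative to $c$ then drifts downward.

## 5 The General Case: Pay with Unknown Global Factor

### 5.1 Monitor-and-Commit: a One-Switch Approach

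**Definition 1 (Monitor-and-Commit).** *Fix a budget $B\in[0,\infty]$. The policy $\pi^{\rm MC}(B)$ operates as follows.*

1. *Monitor. Follow $\pi^0$ and record $S_t=\sum_{i\le t}X_i(c)$, with $S_0=0$.*
2. *Commit. As soon as $S_t\ge B$, follow $\pi^c$ for all remaining periods.*

The budgets $B=\infty$ and $B=0$ give the two options of Direct-Commit. Let
$$\kappa=\frac{\min\{1-c,\,1/2\}}{c}.$$

**Theorem 1 (Regret bound for Monitor-and-Commit).** *For every $F,m,n,q$, every $c\in(0,1)$, and every $B\in[0,\infty)$,*
$$\operatorname{Reg}_c(\pi^{\rm MC}(B))\le B+h,$$
$$\operatorname{Reg}_0(\pi^{\rm MC}(B))\le cN\exp\Big(-\max\Big\{\frac B\kappa,\ \frac{B^2}{2(N+B)}\Big\}\Big).$$
*In particular, $B=\kappa\log N$ gives $\operatorname{Regret}\le\mu\kappa\log N+1$ for every $\mu$.*

The budget has a direct meaning. Up to the margin on one request, it caps the expected loss from underpaying. The probability of switching needlessly falls exponentially in the budget.

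### 5.2 The Worst-Case Cost of Learning

Committing to $\pi^0$ risks an expected loss of $\mu h$ per request. Committing to $\pi^c$ risks $(1-\mu)cN$ in total. Denote their ratio by
$$\Lambda=\frac{(1-\mu)cN}{\mu h},$$
and define
$$\Phi=\min\left\{N,\ \ \sqrt{N\log\Big(2+\frac{\Lambda}{\sqrt N}\Big)},\ \ \frac{\log(1+c\Lambda)}{c}\right\}.$$

**Theorem 2 (Optimal worst-case regret).** *For all $m,n\ge1$, $q\in[0,1]$, and $\mu,c\in(0,1)$,*
$$10^{-6}\,\mu h\,\Phi\ \le\ \mathcal R^*(m,n,q,\mu,c)\ \le\ 9\,\mu h\,\Phi .$$
*Monitor-and-Commit attains the upper bound with a budget that depends only on $(N,\mu,c)$.*

Theorem 2 shows that one switch suffices to match the worst-case order of the exact belief-augmented dynamic program. It also shows that this order does not depend on the cancellation probability, and depends on $m$ and $n$ only through $N$.

For example, if $\mu=1/2$ and $c\le1/2$, the order is $c^{-1}\log(1+c^2N)$. The hardest factors then have size about $N^{-1/2}$. Smaller factors are cheap to cover with extra pay, and larger ones are quickly detected.

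We have not optimized the constants in Theorem 2. The coefficient in Theorem 1, however, is sharp at both ends of the range of $c$.

**Proposition 1 (Leading coefficient).** *Fix $\mu,c,q$, and let $N\to\infty$ with $m\ge n=N$. With $\omega=c\big(1+\big\lceil\sqrt{c^{-1}\log(1/c)}\,\big\rceil\big)$,*
$$\max\Big\{h,\frac{1-4\omega}{2c}\Big\}\le\liminf\frac{\mathcal R^*}{\mu\log N}\le\limsup\frac{\mathcal R^*}{\mu\log N}\le\kappa .$$
*The ratio of the two outer terms tends to one as $c\to0$ and as $c\to1$.*

These lower bounds concern the worst case. The hard distribution is chosen after the other parameters, and it includes workers whose reservation wage is far above $v$. A particular $F$ may be much easier to learn from.

### 5.3 Raise-and-Refine: a Prior-Free Approach

We now allow any $C\in[0,1]$. The platform keeps a tentative lower bound $L$ on $C$ and pays a small premium over $\pi^L$. It raises $L$ if too few workers accept, and otherwise halves the premium.

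Let $\bar k$ be the least positive integer with $10\cdot4^{\bar k}>N$. For $k=1,\dots,\bar k$, set
$$\delta_k=2^{-k},\qquad j_k=\bar k-k+1,\qquad A_k=10\,j_k4^k,\qquad B_k=\delta_kA_k/2 .$$

**Definition 2 (Raise-and-Refine).** *The policy $\pi^{\rm RR}$ starts with $L=0$ in phase $k=1$ and runs consecutive trials. During a trial it offers*
$$p_t=L+\delta_k+w^L(s_t).$$
*It records the number of acceptances and $Z=\sum_t\big(F(w^L(s_t))-Y_t\big)$, both counted from the start of the trial. The trial ends in one of two ways.*

1. *Raise. If $Z\ge B_k$, replace $L$ by $L+\delta_k$.*
2. *Refine. Otherwise, if there have been $A_k$ acceptances, replace $k$ by $k+1$.*

*If $L$ reaches $1$, the policy offers pay $1$ to all remaining workers.*

Since $L$ is always a multiple of $\delta_k$, it never exceeds $1$. Since $A_{\bar k}>N$, the last phase never ends in a refinement.

**Theorem 3 (Regret bound for an arbitrary global factor).** *For every $F,m,n,q$ and every $C\in[0,1]$,*
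$$\operatorname{Reg}_C(\pi^{\rm RR})\le300\sqrt N .$$
*Conversely, for every $m,n,q$, there is an $F$ such that every policy has $\operatorname{Reg}_C\ge10^{-7}\sqrt N$ for some $C\in\{0,\,1/(2\sqrt N)\}$.*

The upper bound holds for each value of $C$, so it also holds under every prior on $[0,1]$. A continuum of possible values thus costs only a constant factor more than the hardest pair of values.

## 6 Comparing Pay Strategies

In our units, DLQ's Theorem 3 states the bound $N\min\{\mu\beta,(1-\mu)c\}$ for Direct-Commit, with $\beta=\min\{c,h\}$. This statement needs a correction.

Suppose that every $W_t$ equals $0$, and that $c=0.1$, $\mu=1/4$, and $m=n=N$. Direct-Commit offers zero pay and has regret $0.225N$, whereas the stated bound is $0.025N$. For $N=1$, no policy has regret below $0.075$. Their Theorem 4 inherits the problem. With the probe $p=c$, the regret is $0.075+0.225(N-1)$, against a stated bound of $0.1+0.025(N-1)$.

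The cause is Step 2 in the proof of their Proposition 7, where a nonnegative term is treated as nonpositive. Their argument is valid if $\beta$ is replaced by $h$ in both the decision rule and the bound. None of our results uses the affected statements.

Table 1 compares the guarantees. Note that $\Phi\le\min\{N,\Lambda\}$ always holds.

*Table 1: Regret guarantees valid for all $F,m,n,q$*

| Policy | Global factor | Guarantee | Optimal worst-case order |
|---|---|---|---|
| Direct-Commit, with $\beta=h$ | $\{0,c\}$ | $\mu h\min\{N,\Lambda\}$ | Not in general |
| Monitor-and-Commit | $\{0,c\}$ | $9\mu h\Phi$ | Yes, in all parameters |
| Raise-and-Refine | $[0,1]$ | $300\sqrt N$ | Yes |

## 7 Conclusion and Discussion

A platform can learn a common shift in reservation wages at the optimal worst-case rate using only full-information pay tables and a running shortfall. With two possible values of the shift, it needs two tables and one switch.

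Our analysis assumes that $F$ is known and that $C$ stays fixed. The constant in Theorem 3 is large, so that result identifies a rate and is not a guarantee for small markets. Smaller constants, the exact coefficient of $\log N$ for intermediate $c$, and factors that drift over time remain open.

# Appendices

## A Proofs: Optimal Pay with Known Global Factor

**Proof of Lemma 1.** Put $z=1-x$, and define
$$\Gamma_z(u)=qz+(1-q)\big(u-\varphi(u)\big),$$
$$\Psi(u,u')=(1-q)\big(u-\varphi(u)+\varphi(u')\big)+qu' .$$
We have $u^x(m,1)=z$. Subtracting (1) at $m-1$ from (1) at $m$, and multiplying by $1-q$, gives
$$u^x(m,n+1)=\Psi\big(u^x(m,n),u^x(m-1,n)\big)\qquad(m\ge2).$$
Since $V^x(0,\cdot)=0$, equation (1) at $m=1$ gives $u^x(1,n+1)=\Gamma_z(u^x(1,n))$. Both maps are nondecreasing in every argument, including $z$, and $\Psi(u,u)=u$.

*Part (a).* The map $\Gamma_z$ sends $[0,z]$ into itself. Starting from $z$, the sequence $u^x(1,n)$ is therefore nonincreasing and stays in $[0,z]$. Suppose that (a) holds at $n$. For $m\ge2$, the properties of $\Psi$ give
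$$u^x(m-1,n)\le u^x(m,n+1)\le u^x(m,n).$$
Hence $u^x(m,n+1)\le u^x(m,n)\le u^x(m+1,n+1)$ for all $m\ge1$, and all values lie in $[0,z]$.

*Part (b).* Let $d=y-x$. Monotonicity of $\varphi$ gives $\Gamma_{z+d}(u+d)\le\Gamma_z(u)+d$. If $u\ge u'$, convexity gives
$$\varphi(u+d)-\varphi(u)\ge\varphi(u'+d)-\varphi(u'),$$
so $\Psi(u+d,u'+d)\le\Psi(u,u')+d$. By (a), the last inequality applies to $u=u^y(m,n)$ and $u'=u^y(m-1,n)$. Induction on $n$, using monotonicity of the two maps, yields $u^y\le u^x\le u^y+d$.

*Part (c).* The offer $x+w$ under $C=x$ and the offer $y+w$ under $C=y$ produce the same transitions. Their profits differ by $y-x$ on each acceptance, and there are at most $\min\{m,n\}$ acceptances. ∎

**Proof of Lemma 2.** If $Y_t=0$, the left side of (2) equals $r^x(s_t)$ by (1). If $Y_t=1$, it equals $r^x(s_t)+\lambda^x(s_t)-(1-p_t)$. This proves (2), and summing over periods gives (3). By Lemma 1(b), $r^x$ is nonincreasing in $x$ and $1-\lambda^x=u^x+x$ is nondecreasing. Hence $X_t(x)$ is nonincreasing. ∎

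Taking $x=C$ in (3) gives a formula that we use repeatedly:
$$\operatorname{Reg}_x=\mathbb E_x\sum_t\Delta^x(s_t,p_t),\tag{4}$$
where
$$\Delta^x(s,p)=r^x(s)-F(p-x)\big(u^x(s)-(p-x)\big)\ge0 .$$
The loss $\Delta^x$ is zero at the offers of $\pi^x$.

**Proof of Lemma 3.** We suppress $s$. We have $M=u^c+c-w^0$. By Lemma 1, $0\le u^0-w^0\le M\le1$. If $u^c=0$, then $r^c=0$ and the claim follows.

Otherwise, put $\sigma=r^c/u^c$ and $a=F(w^0)$. Since $\varphi$ is convex, $\varphi(0)=0$, and $u^0\ge u^c$, we have $r^0\ge\sigma u^0$. Also $r^0\le au^0$, so $a\ge\sigma$. Using $u^c+c-u^0\ge0$ and $u^c\le h$, we obtain
$$aM=r^0+a(u^c+c-u^0)\ge\sigma(u^c+c)\ge r^c\Big(1+\frac ch\Big)=\frac{r^c}h .\qquad∎$$

## B Proofs: Monitor-and-Commit

### B.1 Auxiliary Result

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ reaches a level $y>0$ with probability at most $1/y$.

**Lemma 4.** *Let $\theta\in(0,1]$. Suppose that $r_t\ge0$ and $M_t\in[0,1]$ are determined by $H_t$, and that $r_t\le\theta M_t\,\mathbb P(Y_t=1\mid H_t)$. Put $Q_t=\sum_{i\le t}r_i$ and $P_t=\sum_{i\le t}Y_iM_i$. For $A>0$ and $B\ge0$:*

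*(a) if $\theta=h$, then $\mathbb P(\exists t:\ Q_t-P_t\ge B)\le e^{-B/\kappa}$;*

*(b) for any $\theta$, $\mathbb P(\exists t:\ Q_t-P_t\ge B,\ P_t\le A)\le\exp\big(-\frac{B^2}{2(A+B)}\big)$.*

*Proof.* Fix $\eta\ge0$, and let $\gamma=1-e^{-\eta}$ and $b_t=\mathbb P(Y_t=1\mid H_t)$. Concavity gives $1-e^{-\eta M_t}\ge\gamma M_t$. Therefore
$$\mathbb E[e^{-\eta Y_tM_t}\mid H_t]\le e^{-\gamma b_tM_t}\le e^{-\gamma r_t/\theta},$$
and $\exp(\gamma Q_t/\theta-\eta P_t)$ is a supermartingale.

For (a), take $\eta=1/\kappa=\max\{c/h,2c\}$. The inequalities $\gamma/\eta\ge1/(1+\eta)$ and $\gamma/\eta\ge1-\eta/2$ cover the two cases and give $\gamma/h\ge\eta$. The supermartingale is thus at least $e^{\eta(Q_t-P_t)}$, and Ville's inequality applies.

For (b), take $\eta=\log(1+B/A)$, so that $\gamma=B/(A+B)\le\eta$. On the stated event, the exponent is at least
$$\gamma B-(\eta-\gamma)A=B-A\log\Big(1+\frac BA\Big)=\int_0^B\frac{y\,dy}{A+y}\ge\frac{B^2}{2(A+B)} .$$
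Ville's inequality again gives the claim. ∎

### B.2 Proof of Theorem 1

*The case $C=c$.* After the switch, $X_t(c)$ has conditional mean zero. By (3), $\operatorname{Reg}_c=\mathbb E_cS_\tau$, where $\tau$ is the number of offers made in the monitoring stage. Each increment of $S$ is at most $r^c\le h$, because $M\ge0$ in Lemma 3. Hence $S_\tau\le B+h$.

*The case $C=0$.* We first bound the loss from following $\pi^c$ from a state $s$. Under that policy,
$$X_t(c)=\big(F(w^c)-Y_t\big)(u^c-w^c).$$
Its conditional mean is nonpositive, since the acceptance probability is $F(w^c+c)\ge F(w^c)$. By (3) and Lemma 1(c), $\pi^c$ earns at least $V^c(s)\ge V^0(s)-cN$.

There is no loss in (4) before the switch, so $\operatorname{Reg}_0\le cN\,\mathbb P_0(\text{switch})$. By Lemma 3, the monitoring stage satisfies the hypothesis of Lemma 4 with $\theta=h$ and $r_t=r^c(s_t)$. Moreover, $S_t=Q_t-P_t$ and $P_t\le N$. Parts (a) and (b) give the stated bound.

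Finally, $B=\kappa\log N$ gives regret at most $\mu\kappa\log N+\mu h+(1-\mu)c\le\mu\kappa\log N+1$. ∎

### B.3 Proof of the Upper Bound in Theorem 2

We give a budget for each of the three terms of $\Phi$. By Theorem 1,
$$\frac{\operatorname{Regret}}{\mu h}\le\frac Bh+1+\Lambda\exp\Big(-\max\Big\{\frac{cB}h,\frac{B^2}{2(N+B)}\Big\}\Big).\tag{5}$$

*First term.* With $B=\infty$, profit is nonnegative and $V^c\le hN$. The regret is therefore at most $\mu hN$.

*Second term.* Let $\ell=\log(2+\Lambda/\sqrt N)$. We may assume $\ell\le N$, since otherwise the first term is smaller. Take $B=6h\sqrt{N\ell}$.

If $c\ge1/2$, then $cB/h\ge\ell$. If $c<1/2$, then $B\ge3\sqrt{N\ell}$. Because $B^2/(2(N+B))$ increases in $B$, it is then at least $9N\ell/(8N)\ge\ell$. In both cases, (5) is at most
$$6\sqrt{N\ell}+1+\sqrt N\le9\sqrt{N\ell}.$$

*Third term.* If $c\Lambda\le e$, take $B=0$. There is no loss under $C=c$, so $\operatorname{Regret}/(\mu h)\le\Lambda\le3c^{-1}\log(1+c\Lambda)$.

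If $c\Lambda>e$, take $B=(h/c)\log(c\Lambda)$. Then (5) is at most
$$c^{-1}\log(c\Lambda)+1+c^{-1}\le3c^{-1}\log(1+c\Lambda).\qquad∎$$

## C Proofs: Lower Bounds

Let $\operatorname{kl}(b,a)$ be the Kullback–Leibler divergence of Bernoulli($b$) from Bernoulli($a$). We use the standard bounds
$$\operatorname{kl}(b,a)\le\frac{(a-b)^2}{a(1-a)},\qquad\operatorname{kl}(b,a)\ge b\log\frac1a-\log2 .$$
Call an offer $p$ *informative* if $F(p)\ne F(p-c)$, and *uninformative* otherwise.

### C.1 Proof of the Lower Bound in Theorem 2

Set
$$\rho=\min\{1,\max\{m/n,q\}\},\qquad\varepsilon=\rho/8,\qquad T=\lceil N/(10\rho)\rceil,\qquad\bar w=N+1 .$$
Then $q\le\rho$ and $\varepsilon T\ge N/80$. Also $N/\rho\le n$, so $T\le n$.

Fix an integer $J$ with $1\le J\le J_{\max}:=\max\{1,\lfloor h/(8c)\rfloor\}$, and let $g=h/(4J)$. If $J\ge2$, then $g\ge2c$. Let $F$ place mass $\varepsilon/J$ at each of $0,g,\dots,(J-1)g$, and mass $1-\varepsilon$ at $\bar w$.

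**Step 1: Opportunity costs are small.** Let $x\in\{0,c\}$, and consider a state $s=(m',n')$ with $m'>m/2$ and $1\le n'\le n$.

Every offer has expected profit at most $\varepsilon(1-x)$. Every offer also removes a request with probability at least $q$, so the expected number of remaining offers is at most $\min\{n,m'/q\}$. By Lemma 1(a), $\lambda^x(i,n')$ is nonincreasing in $i$. Hence
$$m'\lambda^x(s)\le\sum_{i=1}^{m'}\lambda^x(i,n')=(1-q)V^x(m',n'-1)\le\varepsilon(1-x)\min\{n,m'/q\}.$$
Thus $\lambda^x(s)\le2\varepsilon(1-x)/\rho=(1-x)/4$. Using the wage $(J-1)g\le h/4$ in the definition of $\varphi$ gives
$$r^x(s)\ge\varepsilon(1-x)/2.\tag{6}$$

**Step 2: Every offer is costly in some regime.** Consider a state as in Step 1 and an offer $p<\bar w$.

Suppose that $p$ is uninformative. If $F(p)\le\varepsilon/4$, then (6) gives $\Delta^0\ge\varepsilon/4$. Otherwise, the offer $p-c$ has the same acceptance probability under $C=0$, so $\Delta^0\ge cF(p)$. In both cases,
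$$\Delta^0(s,p)\ge\varepsilon c/4.\tag{7}$$

Suppose that $p$ is informative. Then $p\in[jg,jg+c)$ for some $j\in\{0,\dots,J-1\}$. We have $F(p-c)=\varepsilon j/J$ and $F(p)=\varepsilon(j+1)/J\le1/8$, so
$$\operatorname{kl}\big(F(p-c),F(p)\big)\le\frac{8\varepsilon}{7J(j+1)} .$$
If $j\le J/4$, then (6) gives $\Delta^c\ge\varepsilon h/4$. If $j>J/4$, then $J\ge2$. The wage $(j-1)g$ has the same acceptance probability as $p-c$ and is lower by at least $g-c\ge g/2$. Hence $\Delta^c\ge\varepsilon hj/(8J^2)$. In both cases,
$$\Delta^c(s,p)\ge\frac{\varepsilon h}{32J}\quad\text{and}\quad\Delta^c(s,p)\ge\frac{hJ}{150}\operatorname{kl}\big(F(p-c),F(p)\big).\tag{8}$$

Finally, any offer $p\ge\bar w$ has $\Delta^0\ge\bar w-1=N$.

**Step 3: Change of measure.** Fix a policy. Observe it during a window that starts in period 1 and closes at the first of the following events:

- $T$ offers have been made and answered;
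- at most $m/2$ requests remain;
- the policy selects an offer $p\ge\bar w$, whose answer we do not observe.

Each answered offer in the window removes a request with probability at most $q+\varepsilon\le9\rho/8$. By Markov's inequality, the second event closes the window before $T$ offers with probability at most
$$\frac{(9\rho/8)(T-1)}{m/2}<\frac14 .$$

Let $\mathcal E$ be the event that the window contains at least $T/2$ answered uninformative offers or is closed by an offer $p\ge\bar w$. Let $I$ count its answered informative offers. The preceding bound gives
$$\mathbb P_c(\mathcal E)+\mathbb P_c(I\ge T/2)\ge3/4 .$$
All terms in (4) are nonnegative, so Step 2 also gives
$$\operatorname{Reg}_0\ge\min\{\varepsilon cT/8,\,N\}\,\mathbb P_0(\mathcal E)\ge\frac{cN}{640}\,\mathbb P_0(\mathcal E).$$

If $\mathbb P_c(\mathcal E)\le1/2$, then $\mathbb P_c(I\ge T/2)\ge1/4$, and (8) yields
$$\operatorname{Reg}_c\ge\frac14\cdot\frac T2\cdot\frac{\varepsilon h}{32J}\ge\frac{hN}{20480\,J}.$$

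Suppose instead that $\mathbb P_c(\mathcal E)>1/2$. Let $D$ be the divergence of the law of the observed history under $C=c$ from its law under $C=0$. Cancellations and the policy's randomization have the same conditional laws in both regimes. By the chain rule, $D$ is therefore the expected sum, under $C=c$, of $\operatorname{kl}(F(p_t-c),F(p_t))$ over the answered offers. By (8), $\operatorname{Reg}_c\ge hJD/150$.

Data processing gives
$$D\ge\mathbb P_c(\mathcal E)\log\frac1{\mathbb P_0(\mathcal E)}-\log2,\tag{9}$$
so $\mathbb P_0(\mathcal E)\ge e^{-2D}/4$. Consequently,
$$\frac{\operatorname{Regret}}{\mu h}\ge\frac{JD}{150}+\frac{\Lambda e^{-2D}}{2560}\ge\frac1{2560}\min_{y\ge0}\big(Jy+\Lambda e^{-y}\big).$$
The minimum equals $\Lambda$ if $\Lambda\le J$, and $J(1+\log(\Lambda/J))$ otherwise. Both values are at least
$$f(J):=J\log(1+\Lambda/J).$$
Combining the two cases, every policy satisfies
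$$\frac{\operatorname{Regret}}{\mu h}\ge\frac{\min\{N/J,\ f(J)\}}{20480}.\tag{10}$$

**Step 4: Choice of $J$.** Let $J_*=\min\{N/\Phi,1/c\}\ge1$. We claim that $f(J_*)\ge\Phi/2$. This is immediate if $J_*=1/c$.

Otherwise, put $y=\Phi/\sqrt N$ and $\zeta=\Lambda/\sqrt N$, so that
$$f(J_*)=\Phi\,\frac{\log(1+\zeta y)}{y^2}.$$
The definition of $\Phi$ gives $y\le\zeta$ and $y^2\le\log(2+\zeta)$. If $y\le1$, then $\log(1+\zeta y)\ge\log(1+y^2)\ge y^2/2$. If $y>1$, then $\zeta>1$, and
$$\log(1+\zeta y)\ge\log(1+\zeta)\ge\tfrac12\log(2+\zeta)\ge y^2/2 .$$
This proves the claim.

Next, $J_{\max}\ge1/(17c)$. This is clear for $c\ge1/17$. For smaller $c$, we have $h/(8c)\ge2$, so $J_{\max}\ge h/(16c)\ge1/(17c)$.

The integer $J=\min\{\lfloor J_*\rfloor,J_{\max}\}$ therefore lies in $[J_*/17,J_*]$. It satisfies $N/J\ge\Phi$ and $f(J)\ge f(J_*)/17\ge\Phi/34$. Since $34\cdot20480<10^6$, the result follows from (10). ∎

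### C.2 Proof of Proposition 1

The upper bound follows from Theorem 1. For the lower bound, note that when $m\ge n$ there are exactly $N$ offers. Induction in (1) gives $V^x(m,n)=n\varphi(1-x)$, so $\lambda^x=0$ at every reachable state.

**Step 1: A general criterion.** Let $F$ place mass $1-\varepsilon$ at $\bar w=N+1$, and distribute mass $\varepsilon$ on finitely many points of $[0,1)$ in a way that does not depend on $N$. Suppose that there are constants $\alpha,\gamma>0$ such that:

- each uninformative $p<\bar w$ has $\Delta^0\ge\alpha$;
- each informative $p<\bar w$ has $\Delta^c\ge\max\{\alpha,\ \gamma\operatorname{kl}(F(p-c),F(p))\}$.

We claim that $\liminf\mathcal R^*/(\mu\log N)\ge\gamma$.

By Theorem 1, it suffices to consider policies with regret $O(\log N)$. Use the window of Section C.1 with $T=N$, omitting the condition on remaining requests. As before, $\mathbb P_0(\mathcal E)=O(\log N/N)$. Also,
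$$1-\mathbb P_c(\mathcal E)\le\mathbb P_c(I\ge N/2)=O(\log N/N).$$
By (9), $D\ge(1-o(1))\log N$. Since $\operatorname{Reg}_c\ge\gamma D$, the claim follows.

In both constructions below, an uninformative offer $p<\bar w$ is either negative or at least $c$ above the highest atom in $[0,1)$. In the first case $\Delta^0=\varphi(1)>0$, and in the second $\Delta^0\ge\varepsilon c$. It remains to check the informative offers.

**Step 2: One atom.** Place the mass $\varepsilon$ at $0$. The informative offers are $p\in[0,c)$. They have $\Delta^c=\varepsilon h$ and divergence at most $\varepsilon/(1-\varepsilon)$. Thus $\gamma=(1-\varepsilon)h$ is admissible, and we let $\varepsilon\to0$.

**Step 3: A staircase.** We may assume $\omega<1/4$. Let $J=\lceil\sqrt{c^{-1}\log(1/c)}\,\rceil$, so that $\omega=(J+1)c$. For $i=0,\dots,J$, place an atom at $(J-i)c$ such that
$$F((J-i)c)=\varepsilon f_i,\qquad f_i=e^{-ci(i+1)} .$$
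Set $f_{J+1}=0$. Note that $f_J\le c$ and $r^c\ge\varepsilon(1-\omega)$.

An informative offer lies in $[(J-i)c,(J-i+1)c)$ for some $i$. It has $F(p)=\varepsilon f_i$, $F(p-c)=\varepsilon f_{i+1}$, and $1-p\le1-\omega+(i+1)c$. Therefore
$$\Delta^c/\varepsilon\ge(1-\omega)(1-f_{i+1})-(i+1)cf_{i+1}.$$

If $i=J$, then $\Delta^c\ge\varepsilon(1-\omega)$, and the divergence is at most $\varepsilon c/(1-\varepsilon)$.

If $i<J$, the inequality $1-e^{-y}\ge ye^{-y}$ gives
$$\Delta^c\ge\varepsilon cf_{i+1}(i+1)\big[(1-\omega)(i+2)-1\big]\ge\varepsilon(1-2\omega)\,c\,(i+1)^2f_{i+1}.$$
For $0<b<a\le\varepsilon$, we have
$$\operatorname{kl}(b,a)=\int_b^a\frac{y-b}{y(1-y)}\,dy\le\frac a{1-\varepsilon}\int_b^a\frac{\log(y/b)}y\,dy=\frac{a\log^2(a/b)}{2(1-\varepsilon)} .$$
Here $\log(f_i/f_{i+1})=2c(i+1)\le2\omega$. The divergence is thus at most $2\varepsilon c^2(i+1)^2f_i/(1-\varepsilon)$, and $f_{i+1}/f_i\ge1-2\omega$.

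In all cases, $\gamma=(1-\varepsilon)(1-4\omega)/(2c)$ is admissible, and we again let $\varepsilon\to0$.

Finally, $\omega\to0$ as $c\to0$, while $h/\kappa=c$ for $c\ge1/2$. This proves the last assertion. ∎

## D Proofs: Raise-and-Refine

**Proof of Theorem 3.** Fix $C\in[0,1]$. All expectations are taken under this value. Let $L_t$ be the value of $L$ in period $t$, and let $L_{\rm end}$ be its final value. Within a phase, we omit the index $k$.

**Step 1: Decomposition.** Put $x_t=\max\{C,L_t\}$. This sequence is nondecreasing and starts at $C$. Telescoping gives
$$V^C(s_1)=\sum_t\big[V^{x_t}(s_t)-V^{x_t}(s_{t+1})\big]+\sum_t\big[V^{x_t}(s_{t+1})-V^{x_{t+1}}(s_{t+1})\big].$$
By Lemma 1(c), the second sum is at most $N(L_{\rm end}-C)^+$. Since $x_t$ is determined by $H_t$, we may apply (2) with $x=x_t$. Lemma 2 also gives $X_t(x_t)\le X_t(L_t)$. Hence
$$\operatorname{Reg}_C\le N\,\mathbb E(L_{\rm end}-C)^++\mathbb E\sum_tX_t(L_t).\tag{11}$$
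Periods with $L_t=1$ contribute zero to the sum.

**Step 2: Cost of a trial.** Condition on the history at the start of a trial. Write
$$a_t=F(w^L(s_t)),\qquad M_t=u^L(s_t)-w^L(s_t)\in[0,1],$$
and let $b_t=F(w^L(s_t)+L+\delta-C)$ be the true acceptance probability. Then
$$X_t(L)=(a_t-Y_t)M_t+\delta Y_t .$$
The second terms sum to at most $\delta A$.

If $C\le L+\delta$, then $b_t\ge a_t$ throughout the trial, and the first terms have nonpositive expected sum. If $C>L+\delta$, then $b_t\le a_t$ throughout. Their expected sum is then at most $\mathbb E\sum_t(a_t-b_t)$. This equals the expected final value of $Z$, which is at most $B+1$.

The expected contribution of a trial in phase $k$ to the sum in (11) is therefore at most
$$\delta_kA_k+B_k+1\le16\,j_k2^k.\tag{12}$$
This includes a trial that is interrupted by the end of the process.

**Step 3: False raises.** Call a raise *false* if $C\le L+\delta$ during its trial, and *true* otherwise. When $C\le L+\delta$, Lemma 4(b) applies with $\theta=1$, $r_t=a_t$, and all weights equal to $1$. Since $\delta\le1/2$, a false raise has conditional probability at most
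$$\exp\Big(-\frac{B^2}{2(A+B)}\Big)=\exp\Big(-\frac{\delta^2A}{8+4\delta}\Big)\le e^{-j}.$$
Once $C\le L+\delta$, this remains true for the rest of the phase, and every further trial in the phase requires another false raise. The expected number of false raises in phase $k$ is thus at most
$$\sum_{i\ge1}e^{-ij_k}\le1.6\,e^{-j_k}<0.6 .$$

A true raise leaves $L<C$. Since $\delta_k=2^{j_k-1}\delta_{\bar k}$ and $\delta_{\bar k}<\sqrt{10/N}$, we obtain
$$N\,\mathbb E(L_{\rm end}-C)^+\le0.8\,N\delta_{\bar k}\sum_{j\ge1}(2/e)^j\le8\sqrt N.\tag{13}$$

**Step 4: Premature refinements.** Suppose that a trial has $C\ge L+(i+1)\delta$ for an integer $i\ge1$, and put $y=i\delta\le1$. Optimality of $w^L$ gives
$$F(w^L(s_t)-y)(M_t+y)\le a_tM_t .$$
Therefore $b_t\le a_tM_t/(M_t+y)\le a_t/(1+y)$.

Let $\nu=(1+y)/(1+\delta/2)>1$. Since $\mathbb E[\nu^{Y_t}\mid H_t]\le e^{(\nu-1)b_t}$, the process
$$\exp\Big(\log\nu\sum Y_t-\frac{\nu-1}{1+y}\sum a_t\Big),$$
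with sums taken from the start of the trial, is a supermartingale.

At a refinement, $\sum Y_t=A$ and $\sum a_t<A+B=A(1+\delta/2)$. The exponent is then at least
$$A\Big(\log\nu-1+\frac1\nu\Big)\ge\frac A2\Big(1-\frac1\nu\Big)^2\ge\frac{A\delta^2}8\Big(i-\frac12\Big)^2\ge\frac54\Big(i-\frac12\Big)^2 .$$
By Ville's inequality, the trial ends in a refinement with conditional probability at most
$$\beta_i=\exp\big(-\tfrac54(i-\tfrac12)^2\big).$$
Direct summation gives $\sum_{i\ge1}i\beta_i<0.9$.

**Step 5: Number of trials.** Let $G_k=\lfloor(C-L)^+/\delta_k\rfloor$ at the refinement that ends phase $k$, and set $G_k=0$ if there is no such refinement.

Within a phase, $L$ increases by $\delta_k$ between trials. For each $i\ge1$, at most one trial therefore has $\lfloor(C-L)^+/\delta_k\rfloor=i+1$. Step 4 gives $\mathbb P(G_k=i+1)\le\beta_i$, so
$$\mathbb EG_k\le1+\sum_{i\ge1}i\beta_i<1.9 .$$

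Phase $k+1$ contains at most $2G_k+1$ true raises, and phase 1 contains at most one. Each phase also contains at most one trial that does not end in a raise. Together with Step 3, the expected number of trials in any phase is at most $4.8+0.6+1<7$.

**Step 6: Combining the bounds.** If $\bar k=1$, then $\sum_kj_k2^k=2$. If $\bar k\ge2$, then $10\cdot4^{\bar k-1}\le N$, and
$$\sum_kj_k2^k\le4\cdot2^{\bar k}\le8\sqrt{N/10}.$$
In both cases the sum is at most $2.53\sqrt N$. By (11)–(13),
$$\operatorname{Reg}_C\le8\sqrt N+7\cdot16\cdot2.53\sqrt N\le300\sqrt N .$$

**Lower bound.** Apply the construction of Section C.1 with $\mu=1/2$ and $c=1/(2\sqrt N)$. Then $h\ge1/2$, $\Lambda\ge\sqrt N/2$, and $c\Lambda\ge1/4$. Hence $\Phi\ge2\sqrt N\log(5/4)>0.4\sqrt N$. For the resulting $F$, every policy satisfies
$$\max\{\operatorname{Reg}_0,\operatorname{Reg}_c\}\ge\operatorname{Regret}\ge10^{-6}\mu h\Phi\ge10^{-7}\sqrt N .\qquad∎$$
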